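# Smallest Simplices by Merging Inequalities and the Yamnitsky-Levin Algorithm

Claude

*Autonomous unpublished manuscript*

*Abstract:* Faigle, Hunting, Kern, Prakash and Supowit found the smallest simplex that contains the intersection of an $n$-simplex with a half-space and is obtainable by point-sliding. We prove that their simplex is smallest among *all* enclosing simplices, and we list all minimizers. This is the case $k=1$ of a theorem on $n$-polytopes given by $n+1+k$ inequalities: some smallest enclosing simplex arises by splitting the inequalities into $n+1$ groups and adding up each group with suitable weights. For $k$ simultaneous cuts, point-sliding from the best apex loses at most the factor $2^{k-1}$, and no smaller factor is valid in all dimensions. For rational data and fixed $k$, a smallest simplex can be computed to any prescribed accuracy in volume in polynomial time. When $k$ is part of the input, the factor $2^{O(k)}$ is attainable in polynomial time, while the factor $\gamma^k$ is NP-hard for some $\gamma>1$.

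*Key Words:* Simplices method, enclosing simplex, volume, Gale transform, linear programming.

## 1 Introduction

The algorithm of Yamnitsky and Levin [1982] keeps the solutions of a system of linear inequalities inside a simplex. Each iteration cuts this simplex with a violated inequality and encloses the remainder in a new simplex. Faigle et al. [1997, Theorem 4.4] optimized this update within the class of *point-sliding* simplices, which keep one vertex and the $n$ facet hyperplanes through it. Their theorem does not say whether moving the other facets can give a smaller simplex. Bartels [1995] treated rounding and shallow cuts. A parallel line of work begins with Antsiferov and Bulatov [1987] and includes simultaneous cuts (Apekina and Khamisov [1997]) and shifted cuts (Kolosnitsyn [2018]). To our knowledge, none of these papers proves an update optimal among all simplices.

The unrestricted problem is NP-hard for general polytopes (Packer [2002]). Klee [1986] showed that the facet centroids of a smallest simplex lie in the enclosed body, and Zhou and Suri [2002] gave algorithms in dimension three. By a result of DePano, a convex polygon has a smallest enclosing triangle two of whose sides contain sides of the polygon (see Hong et al. [2021], Lemma 2.1).

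Our main result (Theorem 4.3) describes a smallest simplex around any $n$-polytope given by $n+1+k$ inequalities, and in particular around a simplex with $k$ cuts. It reduces the problem to a finite choice and $k$ continuous variables. For one cut, it removes the restriction to point-sliding from the theorem of Faigle et al. (Theorem 5.1) and determines the best volume reduction that any update rule can guarantee (Corollary 5.2). For $k$ cuts, the worst loss of point-sliding over all dimensions is exactly $2^{k-1}$ (Theorem 5.6).

Section 2 recalls the point-sliding update. In Section 3 we express the volume of an arbitrary enclosing simplex by a determinant, which is maximized in Section 4. Section 5 compares the optimum with point-sliding. Algorithms for rational data are given in Section 6, and hardness results in Section 7.

## 2 The Simplices Method

Throughout, $n\ge2$ and "simplex" means $n$-simplex. Unit vectors are denoted by $e_j$, the all-ones vector by $\mathbf 1$, and the identity matrix by $E$.

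Let $S$ have vertices $v_0,\dots,v_n$ and barycentric coordinates $\lambda_0,\dots,\lambda_n$. Consider a cut $c(x)=\beta-a^Tx\ge0$, where $c$ takes both signs on $S$. Number the vertices so that $v_0$ maximizes $c$, and scale so that $c(v_0)=1$. For $0\le i\le n$ and $0\le t\le1$ put

$$\bar a_i=1-c(v_i),\qquad w_i(t)=t+(1-t)\bar a_i .$$

Then $\bar a_0=0$, all $\bar a_i$ are nonnegative, and some $\bar a_i$ exceeds 1. Evaluation at the vertices gives

$$\sum_{i=0}^n w_i(t)\lambda_i+(1-t)c\equiv1. \tag{1}$$

Sliding each $v_i$, $i\ge1$, to $v_0+(v_i-v_0)/w_i(t)$ produces

$$S(t)=\{x\mid \lambda_1(x),\dots,\lambda_n(x)\ge0,\ \ t\lambda_0(x)+(1-t)c(x)\ge0\},$$

with

$$r(t):=\frac{\operatorname{vol}S(t)}{\operatorname{vol}S}=\prod_{i=1}^n\frac1{w_i(t)} .$$

We allow $r(0)=\infty$. Since $(\ln r)''=\sum_{i\ge1}(1-\bar a_i)^2/w_i(t)^2>0$, the function $r$ has a unique minimizer $t^*\in[0,1]$. Faigle et al. [1997] show that $S(t^*)$ is smallest among the simplices that contain $S\cap\{c\ge0\}$ and arise by sliding $v_1,\dots,v_n$ along their rays from $v_0$. Like theirs, our argument starts from the affine Farkas lemma.

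*Lemma 2.1: Let $g_i$ be finitely many affine functions such that $\{x\mid g_i(x)\ge0\text{ for all }i\}$ is nonempty. Every affine function that is nonnegative on this set is a nonnegative combination of the $g_i$ and the constant 1.*

*Proof:* See Schrijver [1986], p. 93. □

## 3 Simplices and Weights

Let $k\ge1$, $m=n+1+k$ and $I=\{0,\dots,n+k\}$. From now on

$$K=\{x\in\mathbb R^n\mid g_i(x)\ge0,\ i\in I\}$$

is bounded and has interior points, and the $g_i$ are affine functions, none identically zero. Redundant inequalities are allowed. If $n+1$ of the inequalities describe a simplex, we call $K$ a *simplex with $k$ cuts*. We write $V(K)$ for the infimum of the volumes of all simplices containing $K$.

Let $G$ be the $m\times(n+1)$ matrix whose $i$-th row consists of the constant term and the gradient of $g_i$. It has rank $n+1$, because $K$ contains no line and is not a cone. Choose an $m\times k$ matrix $H$ whose columns form a basis of $\{u\mid G^Tu=0\}$. Its rows $h_i\in\mathbb R^k$ form a Gale transform of the system (cf. Ziegler [1995], Lecture 6). The set of *weights* is

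$$W=\Big\{w\in\mathbb R^I\ \Big|\ w\ge0,\ \sum_i w_ig_i\equiv1\Big\}.$$

*Lemma 3.1: The set $W$ is a polytope containing a point $w^0>0$, and it consists of the nonnegative vectors $w^0+Hy$, $y\in\mathbb R^k$. Every affine function that is nonnegative on $K$ is a nonnegative combination of the $g_i$ alone.*

*Proof:* For large $\alpha$, the function $\alpha-\sum g_i$ is nonnegative on $K$. By Lemma 2.1, some combination $\sum u_ig_i$ with all $u_i\ge1$ is therefore constant. All $g_i$ are positive at an interior point of $K$. This shows that the constant is positive, which gives $w^0$, and also that $W$ is bounded. The description of $W$ follows from the choice of $H$. Finally, replace the constant 1 in Lemma 2.1 by $\sum w_i^0g_i$. □

Call a nonnegative $(n+1)\times m$ matrix $M$ *admissible* if its vector of column sums belongs to $W$. For such a matrix define

$$\ell_j=\sum_{i\in I}M_{ji}g_i\quad(0\le j\le n),\qquad S(M)=\{x\mid \ell_0(x),\dots,\ell_n(x)\ge0\},$$

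$$D(M)=\det\begin{pmatrix}M\\ H^T\end{pmatrix}. \tag{2}$$

*Lemma 3.2: There is a constant $\kappa>0$, depending only on $G$ and $H$, with the following property. If $M$ is admissible and $D(M)\ne0$, then $S(M)$ is a simplex containing $K$, its barycentric coordinates are the $\ell_j$, and*

$$\operatorname{vol}S(M)=\kappa/|D(M)| .$$

*Every simplex containing $K$ is of this form.*

*Proof:* Put $J=H(H^TH)^{-1}$. The column spaces of $G$ and $J$ are orthogonal complements, so $(G\ \ J)$ is nonsingular. From

$$\begin{pmatrix}M\\ H^T\end{pmatrix}(G\ \ J)=\begin{pmatrix}MG&MJ\\0&E\end{pmatrix}$$

we get $\det MG=D(M)\det(G\ \ J)$.

The rows of $MG$ are the coefficient vectors of the $\ell_j$, and they sum to $(1,0,\dots,0)$. If $D(M)\neq0$, the columns of $(MG)^{-1}$ therefore have the form $(1,z_j)$. Here $\ell_j(z_j)=1$ and $\ell_i(z_j)=0$ for $i\ne j$. So $S(M)$ is the simplex with vertices $z_j$, and its volume is $1/(n!\,|\det MG|)$. It contains $K$ because $M\ge0$. We may thus take $\kappa=1/(n!\,|\det(G\ \ J)|)$.

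Conversely, the barycentric coordinates of a simplex containing $K$ are linearly independent, are nonnegative on $K$, and sum to 1. Lemma 3.1 provides $M$. □

Maximizing the determinant of the barycentric coordinates is a familiar formulation of the problem. Chan et al. [2009], for example, use its linearity in each row for a local search. We work instead with the *columns* of (2), of which there is one for each inequality of $K$.

## 4 Merging

A *partition* will always be a partition $\pi$ of $I$ into $n+1$ nonempty blocks $B_0,\dots,B_n$, listed in some fixed order. At most $k$ blocks have more than one element.

*Definition 4.1: For a partition $\pi$ and $w\in W$, let $M(\pi,w)$ be the admissible matrix whose $i$-th column is $w_ie_j$ for $i\in B_j$, and put $D_\pi(w)=D(M(\pi,w))$. If $D_\pi(w)\neq0$, the simplex*

$$S(\pi,w)=\Big\{x\ \Big|\ \sum_{i\in B_j}w_ig_i(x)\ge0,\ \ 0\le j\le n\Big\}$$

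*is said to be obtained by* merging.

For $w>0$ we write $p_i=h_i/w_i$. For a $k$-element set $C\subseteq I$, let $H_C$ consist of the rows of $H$ indexed by $C$, and put

$$F_C(w)=|\det H_C|\prod_{i\notin C}w_i .$$

*Lemma 4.2: Let $\{i_1,j_1\},\dots,\{i_k,j_k\}$ be the edges of a forest on $I$ whose components are the blocks of $\pi$. For $w\in W$ with $w>0$,*

$$|D_\pi(w)|=\Big(\prod_{i\in I}w_i\Big)\,\big|\det(p_{i_1}-p_{j_1},\dots,p_{i_k}-p_{j_k})\big| . \tag{3}$$

*For every $w\in W$,*

$$|D_\pi(w)|\le\sum_C F_C(w), \tag{4}$$

*where $C$ runs over the sets whose complement meets each block exactly once. There are $\prod_j|B_j|\le2^k$ such sets.*

*Proof:* For any such forest, the vectors $e_{i_l}-e_{j_l}$ form a basis of the lattice of integer vectors that sum to zero on each block. So the right side of (3) does not depend on the forest, and we may take a star in each block.

Divide column $i$ of the matrix in (2) by $w_i$. It becomes $(e_j,p_i)$, where $i\in B_j$. In each block, subtract the column of the center of the star from the other columns. Up to the order of the columns, the result is block triangular, with diagonal blocks $E$ and the matrix of differences. This proves (3).

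Inequality (4) follows from Laplace expansion along the first $n+1$ rows. Finally, $|B_j|\le2^{|B_j|-1}$ and $\sum_j(|B_j|-1)=k$. □

For $w>0$ define

$$\Lambda(w)=\max\big|\det(p_{i_1}-p_{j_1},\dots,p_{i_k}-p_{j_k})\big| ,$$

where the maximum is over all choices of $2k$ indices in $I$. This quantity leads to the main result.

*Theorem 4.3: Some simplex obtained by merging has minimum volume among all simplices containing $K$. In particular, at least $n+1-k$ of its facets lie in hyperplanes $\{g_i=0\}$. Moreover,*

$$\frac{\kappa}{V(K)}=\max_\pi\,\max_{w\in W}|D_\pi(w)|=\sup_{w\in W,\ w>0}\ \Lambda(w)\prod_{i\in I}w_i . \tag{5}$$

*Proof:* Let $S(M)$ be any simplex containing $K$, and let $w\in W$ be the vector of column sums of $M$. Write column $i$ of $M$ as $w_i\sigma_i$, where $\sigma_i$ is a probability vector on $\{0,\dots,n\}$, chosen arbitrarily if $w_i=0$. Column $i$ of the matrix in (2) is then the convex combination

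$$\begin{pmatrix}w_i\sigma_i\\h_i\end{pmatrix}=\sum_{j=0}^n\sigma_i(j)\begin{pmatrix}w_ie_j\\h_i\end{pmatrix}.$$

For a map $\varphi:I\to\{0,\dots,n\}$, let $M_\varphi$ have the columns $w_ie_{\varphi(i)}$. By multilinearity,

$$D(M)=\sum_\varphi\Big(\prod_{i\in I}\sigma_i(\varphi(i))\Big)D(M_\varphi). \tag{6}$$

The coefficients are nonnegative and sum to 1. If $\varphi$ is not onto, then $M_\varphi$ has a zero row. If $\varphi$ is onto, its fibers form a partition $\pi$, and $D(M_\varphi)=\pm D_\pi(w)$. Consequently,

$$|D(M)|\le\max_\pi|D_\pi(w)| . \tag{7}$$

The double maximum in (5) is attained because $W$ is compact, and it is positive by (7). By Lemma 3.2 and (7), a maximizing pair gives a smallest simplex $S(\pi,w)$. Each of its at least $n+1-k$ singleton blocks $\{i\}$ gives a facet in $\{g_i=0\}$.

If $k$ differences $p_{i_l}-p_{j_l}$ are linearly independent, the pairs $\{i_l,j_l\}$ contain no cycle. They therefore form a forest with $m-k=n+1$ components. So (3) gives $\max_\pi|D_\pi(w)|=\Lambda(w)\prod w_i$ for $w>0$. Such $w$ are dense in $W$ by Lemma 3.1, and the second equality in (5) follows. □

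## 5 Point-Sliding

For one cut the $p_i$ are real numbers, and $\Lambda(w)$ is the largest of them minus the smallest. We return to the notation of Section 2. Let $I_0=\{i\mid 0\le i\le n,\ \bar a_i=0\}$ index the vertices at which $c$ is maximal.

*Theorem 5.1: Let the affine function $c$ take both signs on $S$. Then $S(t^*)$ has minimum volume among all simplices containing $K=S\cap\{c\ge0\}$. The minimizers are exactly the simplices*

$$S_\theta=\{x\mid w_i(t^*)\lambda_i(x)+(1-t^*)\theta_i\,c(x)\ge0,\ \ 0\le i\le n\},$$

*where $\theta$ is a probability vector supported on $I_0$. In particular, $S(t^*)$ is the only minimizer if $c$ is maximal at only one vertex.*

*Proof:* Take $g_i=\lambda_i$ for $i\le n$, and $g_{n+1}=c$. By (1), $W$ consists of the vectors

$$w(t)=(w_0(t),\dots,w_n(t),1-t),\qquad 0\le t\le1 .$$

We may choose $h_i=1-\bar a_i$ for $i\le n$, and $h_{n+1}=-1$. The matrix $M=(E\ \ 0)$ shows that $\kappa=\operatorname{vol}S$. For $0<t<1$ and $i\le n$,

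$$p_i-p_{n+1}=\frac{1-\bar a_i}{w_i(t)}+\frac1{1-t}=\frac1{(1-t)\,w_i(t)}>0 .$$

Also $w_i(t)\ge t$, with equality exactly for $i\in I_0$. A partition now has a single two-element block. By (3), it maximizes $|D_\pi(w(t))|$ if and only if this block is $\{i,n+1\}$ with $i\in I_0$, and

$$\max_\pi|D_\pi(w(t))|=\prod_{i=1}^n w_i(t)=\frac1{r(t)} . \tag{8}$$

By continuity, (8) holds on all of $[0,1]$. Theorem 4.3 gives $V(K)=r(t^*)\operatorname{vol}S$, which is the first assertion.

Now let $S(M)$ be any minimizer. By (7), (8) and the uniqueness of $t^*$, the column sums of $M$ are $w(t^*)$.

If $t^*=1$, column $n+1$ of $M$ vanishes, so $S(M)\supseteq S=S(1)$. If $t^*=0$, then $I_0=\{0\}$ because $r(0)$ is finite, and column 0 vanishes, so $S(M)\supseteq S(0)$. In both cases equality of volumes gives $S(M)=S(t^*)$, and every $S_\theta$ is this simplex.

Suppose that $0<t^*<1$. Every $\varphi$ with a positive coefficient in (6) must then define a maximizing partition. Hence it is bijective on $\{0,\dots,n\}$ and satisfies $\varphi(n+1)\in\varphi(I_0)$. These maps $\varphi$ form the Cartesian product of the supports of the $\sigma_i$. Two bijections cannot differ at exactly one argument, so $\sigma_0,\dots,\sigma_n$ are distinct unit vectors. After reordering the rows, $\sigma_i=e_i$ for $i\le n$, and $\theta=\sigma_{n+1}$ is supported on $I_0$. Thus $S(M)=S_\theta$.

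Conversely, take any such $\theta$ and the corresponding admissible matrix $M$. Taking the Schur complement in (2) gives

$$D(M)=\prod_{i=0}^n w_i(t^*)\cdot\Big(-1-(1-t^*)\sum_{i\in I_0}\frac{\theta_i}{t^*}\Big)=-\frac1{r(t^*)} .$$

So $S_\theta$ is a minimizer. □

Theorem 5.1 turns values of $r(t^*)$ into lower bounds for every update rule. Put

$$q_n=\frac n{n+1}\Big(\frac{n^2}{n^2-1}\Big)^{n-1}.$$

Part (i) below is the known estimate for the Yamnitsky-Levin update (see also Antsiferov and Bulatov [1987]). The new part is (ii).

*Corollary 5.2:*

(i) *If $c$ takes both signs on $S$ and is nonpositive at the centroid, then $r(t^*)\le q_n$.*

(ii) *For every point $z\in S$ there is a half-space with $z$ on its boundary whose intersection with $S$ lies in no simplex of volume less than $q_n\operatorname{vol}S$.*

*Proof:* In (i) we have $\sum\bar a_i\ge n+1$. Expanding the product gives

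$$1/r(t)\ge t^n+t^{n-1}(1-t)\sum_i\bar a_i\ge t^{n-1}(n+1-nt).$$

The right side attains its maximum $1/q_n$ at $t=1-1/n^2$.

In (ii) we may assume that $\lambda_n(z)\ge1/(n+1)$. The half-space $\{\lambda_n\le\lambda_n(z)\}$ contains $\{c\ge0\}$ for $c=1-(n+1)\lambda_n$. This cut has $1/r(t)=t^{n-1}(n+1-nt)$, and Theorem 5.1 applies. □

Note that $\ln(1/q_n)=1/(2n^2)+O(n^{-3})$. Consider any method that, after each cut, encloses the remaining part of its simplex in a new simplex. Against adversarial cuts it needs at least $(2+o(1))n^2\ln\rho$ iterations to divide the volume by $\rho$, whatever its test points and updates are. The ellipsoid method needs only $O(n\ln\rho)$.

We turn to several cuts. In the comparison, point-sliding may use any apex defined by $n$ of the inequalities.

*Definition 5.3: A simplex containing $K$ is obtained by* point-sliding *if $n$ of its facets lie in hyperplanes $\{g_i=0\}$. The infimum of the volumes of these simplices is denoted by $V_{ps}(K)$.*

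*Lemma 5.4: We have $\kappa/V_{ps}(K)=\max|D_\pi(w)|$, where $w\in W$ and $\pi$ has $n$ singleton blocks.*

*Proof:* Merging along such a partition gives a point-sliding simplex. Conversely, a point-sliding simplex equals $S(M)$ for a matrix $M$ in which each of the rows $1,\dots,n$ has a single nonzero entry. Choose $\sigma_i=e_0$ whenever $w_i=0$. Every onto map $\varphi$ with a positive coefficient in (6) then has singleton fibers over $1,\dots,n$. So (7) holds with the maximum restricted to the stated partitions. □

To build examples, we start from the Gale transform. Let $H$ be an $m\times k$ matrix of rank $k$ with $H^T\mathbf 1=0$ and $m\ge k+3$. The polytope

$$K(H)=\{x\in\mathbb R^m\mid x\ge0,\ H^Tx=0,\ \mathbf 1^Tx=1\}$$

contains $\mathbf 1/m$ and has dimension $n=m-k-1$. Identify its affine hull with $\mathbb R^n$, and let $g_i=x_i$. The affine hull spans $\ker H^T$, so the linear dependencies among the $g_i$ are exactly the vectors $Hy$. Thus $H$ plays the role that it had in Section 3, and $W$ consists of the nonnegative vectors $\mathbf 1+Hy$.

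*Lemma 5.5: Let $u_1,\dots,u_s$ span $\mathbb R^k$, let $\Delta$ be the largest absolute determinant of $k$ of them, and let $N\ge1$ be an integer. Let the rows of $H$ consist of $N+1$ copies of each $u_j$ and $N+1$ copies of each $-u_j$. Then $F_C(w)\le\Delta\exp(k/(4N))$ for all $C$ and all $w\in W$, and*

$$2^k\Delta\le\frac{\kappa}{V(K(H))}\le2^k\Delta\exp\Big(\frac k{4N}\Big). \tag{9}$$

*Proof:* For $w=\mathbf 1+Hy\in W$, the copies of $\pm u_j$ have weights $1\pm\eta_j$, where $\eta_j=u_j^Ty\in[-1,1]$. If $\det H_C\ne0$, then $C$ contains at most one of these copies for each $j$. If it contains none, they contribute $(1-\eta_j^2)^{N+1}\le1$ to $\prod_{i\notin C}w_i$. If it contains one, they contribute at most

$$(1-\eta_j^2)^N(1+|\eta_j|)\le\exp(|\eta_j|-N\eta_j^2)\le\exp\Big(\frac1{4N}\Big).$$

This proves the bound on $F_C(w)$. The upper bound in (9) follows from (4) and (5).

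For the lower bound, take $w=\mathbf 1$ and $k$ vectors attaining $\Delta$. For each of them, form a block from one copy of $u_j$ and one copy of $-u_j$. By (3), $|D_\pi(\mathbf 1)|=2^k\Delta$. □

*Theorem 5.6: We have $V_{ps}(K)\le2^{k-1}V(K)$. For every $k$, the supremum of $V_{ps}(K)/V(K)$ over all simplices with $k$ cuts, in all dimensions, equals $2^{k-1}$.*

*Proof:* Let $w\in W$ satisfy $w>0$ and $\Lambda(w)>0$. Take a determinant attaining $\Lambda(w)$, and put $q=p_{j_1}$. For $l\ge2$ write

$$p_{i_l}-p_{j_l}=(p_{i_l}-q)-(p_{j_l}-q).$$

Expansion gives $2^{k-1}$ determinants of the form $\pm\det(p_{b_1}-q,\dots,p_{b_k}-q)$. One of them has absolute value at least $2^{1-k}\Lambda(w)$. Its indices $j_1,b_1,\dots,b_k$ are then distinct, and we take them as the only nonsingleton block of a partition. Now (3), (5) and Lemma 5.4 give the inequality.

For sharpness, apply Lemma 5.5 to the $k$ unit vectors, so that $\Delta=1$. Some partition has $|D_\pi(\mathbf 1)|=2^k$. If $\pi$ has only one nonsingleton block, the sets $C$ in (4) are the $k$-subsets of that block. Among $k+1$ signed unit vectors in $\mathbb R^k$, at most two $k$-subsets are bases. So for these partitions

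$$|D_\pi(\mathbf 1+Hy)|\le2\exp(k/(4N))\qquad\text{for all }y\in[-1,1]^k .$$

It remains to make the example a simplex with $k$ cuts. For each $j$, multiply one copy of $e_j$ and one copy of $-e_j$ by $1+\delta$, where $\delta>0$. Call the new matrix $H_\delta$. Its weights are $\mathbf 1+H_\delta y$ with all $|y_j|\le1/(1+\delta)$. At $y=\mathbf 1/(1+\delta)$ exactly $k$ weights vanish, and the corresponding rows of $H_\delta$ are linearly independent. Placing the other $n+1$ weights in distinct rows gives an admissible $M$ with $D(M)\neq0$. Hence the corresponding $n+1$ inequalities of $K(H_\delta)$ describe a simplex.

All the determinants $D_\pi$ are polynomials in $(\delta,y)$, so they converge uniformly on $[-1,1]^k$ as $\delta\to0$. Therefore

$$\liminf_{\delta\to0}\frac{V_{ps}(K(H_\delta))}{V(K(H_\delta))}\ge2^{k-1}\exp\Big(-\frac k{4N}\Big).$$

Now let $N\to\infty$. □

## 6 The Algorithm

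Assume that the $g_i$ are rational, with total encoding length $L$. Theorem 4.3 leads to the following update. For a simplex with one cut, it reduces to minimizing $r$.

$A_0$: Compute $H$, $\kappa$ and a positive $w^0\in W$;
Put $Y=\{y\in\mathbb R^k\mid w^0+Hy\ge0\}$.

$A_1$: FOR each partition $\pi$ compute the polynomial $P_\pi(y)=D_\pi(w^0+Hy)$;
Maximize $|P_\pi|$ over $Y$.

$A_2$: Take the best pair $(\pi,y)$ and RETURN $S(\pi,w^0+Hy)$.

The analysis uses the following result from real algebraic geometry.

*Lemma 6.1: The solvability in $\mathbb R^k$ of $s$ polynomial inequalities of degree at most $d$, $d\ge2$, with integer coefficients of at most $b$ bits, can be decided in time $(sd)^{O(k)}\operatorname{poly}(b)$.*

*Proof:* See Renegar [1992]. □

*Theorem 6.2: For rational $\nu>0$ of encoding length $L'$, one can decide whether $V(K)\le\nu$ in time $m^{O(k)}\operatorname{poly}(L,L')$. For $0<\varepsilon<1$, one can compute a rational simplex containing $K$, of volume at most $(1+\varepsilon)V(K)$, in time $m^{O(k)}\operatorname{poly}(L,\log(1/\varepsilon))$.*

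*Proof:* Step $A_0$ requires only linear algebra and linear programming. A partition is determined by a forest with $k$ edges, so there are at most $m^{2k}$ partitions. Each $P_\pi$ has degree at most $n+1$, and its coefficients have polynomial length over a common denominator. It can be found by interpolation on $(n+2)^k$ points. By (5), $V(K)\le\nu$ holds if and only if the system

$$y\in Y,\qquad \nu^2P_\pi(y)^2\ge\kappa^2$$

is solvable for some $\pi$. Lemma 6.1 gives the first assertion.

Put $\mu=\kappa/V(K)$. The polytope $K$ contains a simplex and lies in a simplex, both with rational vertices of polynomial length. Hence $|\log\mu|\le\operatorname{poly}(L)$. Also, $Y$ lies in a cube about the origin of side $2^{\operatorname{poly}(L)}$, on which every $P_\pi$ has Lipschitz constant at most $2^{\operatorname{poly}(L)}$.

Bisection on the value gives a partition $\pi$ and a rational $\mu'\ge(1-\varepsilon/4)\mu$ such that $|P_\pi|\ge\mu'$ at some point of $Y$. Next bisect the cube, one coordinate at a time, and use Lemma 6.1 to keep a closed half containing such a point. After $\operatorname{poly}(L,\log(1/\varepsilon))$ steps, $P_\pi$ varies by at most $\varepsilon\mu/4$ on the remaining box. Linear programming finds a rational point $y\in Y$ in this box. It satisfies

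$$|P_\pi(y)|\ge(1-\varepsilon/2)\mu\ge\mu/(1+\varepsilon),$$

so $S(\pi,w^0+Hy)$ is as required. □

For large $k$ one can avoid the enumeration, at a cost in volume that does not depend on $n$. The weights then come from a single strictly convex minimization, namely that of $-\sum_i\ln w_i$ over $W$. Its solution is the analytic center of $W$. The partition comes from the following result.

*Lemma 6.3: Given rational vectors spanning $\mathbb R^k$, one can find in deterministic polynomial time $k$ of them whose absolute determinant is within a factor $\exp(k/2+o(k))$ of the largest one.*

*Proof:* See Nikolov [2015], Theorem 4, applied to the Gram matrix. □

*Theorem 6.4: In time polynomial in $L$, with $k$ part of the input, one can compute a point-sliding simplex containing $K$ of volume at most $\exp(3k/2+o(k))\,V(K)$.*

*Proof:* Let $w^*$ be the analytic center. Optimality gives $\sum_i h_i/w_i^*=0$, and hence $\sum_i w_i/w_i^*=m$ for all $w\in W$. Put $F(w)=\max_CF_C(w)$. By (4) and the inequality of arithmetic and geometric means,

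$$|D_\pi(w)|\le F(w^*)\prod_{j=0}^n\sum_{i\in B_j}\frac{w_i}{w_i^*}\le F(w^*)\Big(\frac m{n+1}\Big)^{n+1}\le \exp(k)\,F(w^*). \tag{10}$$

Compute a rational $\tilde w\in W$, $\tilde w>0$, whose objective value is within $1/(2m^2)$ of the minimum. The ellipsoid method does this in polynomial time (Grötschel et al. [1988]). Indeed, $w^*\ge w^0/m$, so we may restrict to the rational polytope $\{w\in W\mid w\ge w^0/m\}$, on which the objective has Lipschitz constant at most $2^{\operatorname{poly}(L)}$.

With $\rho_i=\tilde w_i/w_i^*$, the error in the objective equals $\sum_i(\rho_i-1-\ln\rho_i)$. Each term is nonnegative, and it is at least $(1-\rho_i)^2/2$ if $\rho_i\le1$. So $\rho_i\ge1-1/m$ for all $i$. Since $n+1\le m-1$, we obtain $F(\tilde w)\ge\exp(-1)F(w^*)$.

Now put $p_i=h_i/\tilde w_i$. Then $F_C(\tilde w)=|\det(p_i)_{i\in C}|\prod_{i\in I}\tilde w_i$. Lemma 6.3 gives a set $C$ with

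$$F_C(\tilde w)\ge\exp(-k/2-o(k))\,F(\tilde w).$$

The function $q\mapsto\det(p_i-q)_{i\in C}$ is affine. Since $\sum\rho_ip_i=0$, the origin lies in the convex hull of the $p_i$, $i\in I$. Therefore some $j\in I$ satisfies

$$|\det(p_i-p_j)_{i\in C}|\ge|\det(p_i)_{i\in C}|>0 ,$$

and necessarily $j\notin C$. Let $\pi$ have $C\cup\{j\}$ as its only nonsingleton block. By (3), $|D_\pi(\tilde w)|\ge F_C(\tilde w)$. Comparison with (5) and (10) shows that $S(\pi,\tilde w)$ satisfies the stated bound. □

## 7 Hardness Results

Theorem 6.2 has $k$ in the exponent of the running time, and Theorem 6.4 loses a factor exponential in $k$. We show that the first feature is unavoidable unless FPT = W[1], and the second unless P = NP. Both proofs use Lemma 5.5 to transfer hardness from the largest subdeterminant $\Delta$.

*Lemma 7.1: There is a constant $\gamma_0>1$ such that it is NP-hard to approximate $\Delta$ within the factor $\gamma_0^k$ for rational vectors spanning $\mathbb R^k$.*

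*Proof:* See Di Summa et al. [2015], Theorem 6 and its proof. □

Ohsaka [2022] proved that determinant maximization is W[1]-hard with respect to the rank. We need a version with determinants of full order and an inverse polynomial gap, so we give a direct reduction below.

*Theorem 7.2: The following hold for rational simplices $K$ with $k$ cuts, where $n$ and $k$ are part of the input.*

(i) *For some constant $\gamma>1$, approximating $V(K)$ within the factor $\gamma^k$ is NP-hard.*

(ii) *Deciding whether $V(K)\le\nu$ is W[1]-hard with parameter $k$.*

*Proof:* Choose $n$ of the functions $x_i$ that form coordinates on the affine hull of $K(H)$. In these coordinates, $K(H)$ is the standard simplex cut by the remaining $k+1$ inequalities. For rational $H$, this description and the constant $\kappa$ in (9) can be computed in polynomial time.

(i) Take $N=k$ in Lemma 5.5. By (9), an approximation of $V(K(H))$ within $\gamma^{k+1}$ yields an approximation of $\Delta$ within $\exp(1/4)\gamma^{k+1}$. For $1<\gamma<\gamma_0$ and large $k$, this is less than $\gamma_0^k$. Bounded values of $k$ can be handled by enumeration, so Lemma 7.1 applies.

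(ii) We reduce from the problem of deciding whether a graph has a clique of size $d\ge2$. Let the graph be simple, with vertices $1,\dots,R$ and at least one edge. Put $k=d+\binom d2$, and index the coordinates of $\mathbb R^k$ by the elements $i$ and the pairs $\{i,j\}$ of $\{1,\dots,d\}$. To each coordinate we attach a class of integer vectors $z$.

- Class $i$ contains $z=v\sum_{j\ne i}e_{\{i,j\}}$ for each vertex $v$.
- Class $\{i,j\}$, $i<j$, contains $z=-ve_i-v'e_j$ for each ordered pair $(v,v')$ of adjacent vertices.

Choosing one vector from each class gives the columns of a $k\times k$ integer matrix $Z$ with zero diagonal. Some choice has $Z+Z^T=0$ if and only if the graph has a clique of size $d$. All the vectors have norm at most $U=kR$.

Put $\varepsilon=1/(100k^3U^3)$. For each vector $z$ in each class $\alpha$ define

$$u=\big(1-\tfrac12\varepsilon^2\|z\|^2\big)(e_\alpha+\varepsilon z).$$

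We estimate the determinant of $k$ of these vectors. Suppose first that two belong to the same class. Drop the scalar factors, which lie in $(0,1]$, and subtract one of the two vectors from the other. Hadamard's inequality bounds the absolute determinant by $2\varepsilon U(1+\varepsilon U)^{k-1}<1/2$.

If there is one vector from each class, the determinant is

$$\det(E+\varepsilon Z)\prod_z\big(1-\tfrac12\varepsilon^2\|z\|^2\big)=1-\frac{\varepsilon^2}4\|Z+Z^T\|_F^2+\xi , \tag{11}$$

where $z$ runs over the columns of $Z$, $\|\cdot\|_F$ is the Frobenius norm, and $\xi$ collects the terms of degree at least 3 in $\varepsilon$. Here we used $\operatorname{tr}Z=0$ and $\|Z+Z^T\|_F^2=2\operatorname{tr}Z^2+2\operatorname{tr}Z^TZ$.

To bound $\xi$, regard $\varepsilon$ for a moment as a complex variable. For $|\varepsilon|\le1/(kU)$, Hadamard's inequality bounds the modulus of (11) by $(1+1/k)^k(1+1/(2k^2))^k<5$. By Cauchy's estimate, the coefficient of $\varepsilon^j$ has modulus at most $5(kU)^j$. For our value of $\varepsilon$, this gives $|\xi|\le10(kU\varepsilon)^3=\varepsilon^2/10$.

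Since $\|Z+Z^T\|_F^2\le4kU^2$, the value (11) is positive. In particular, the vectors $u$ span $\mathbb R^k$. Moreover, $\|Z+Z^T\|_F^2$ is either 0 or at least 2. Hence

$$\Delta\ge1-\varepsilon^2/10\ \text{ if there is a clique},\qquad \Delta\le1-2\varepsilon^2/5\ \text{ otherwise}.$$

Apply Lemma 5.5 with $N=k/\varepsilon^2$, which is polynomial in $k$ and $R$. We have

$$(1-2\varepsilon^2/5)\exp(\varepsilon^2/4)\le\exp(-3\varepsilon^2/20)<1-\varepsilon^2/10 .$$

By (9), the graph has a clique of size $d$ if and only if

$$V(K(H))\le\frac{\kappa}{2^k(1-\varepsilon^2/10)} .$$

The number $k+1$ of cuts depends only on $d$, as a parameterized reduction requires. □

Our results concern the volume after a single update. Corollary 5.2 limits what can be guaranteed against adversarial cuts, but it does not bound the number of iterations on a particular system from below. It is therefore consistent with the fast convergence that Faigle et al. [1997] observed on random examples. We have not tested merging numerically. Whether its advantage over point-sliding for $k\ge2$ repays the additional work in practice remains open.
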